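\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\begin{center}
{\sc\Large The sharp selection threshold under coherence and approximate sparsity: learning out of borderline variables}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the exact selection of the significant coefficients of a Gaussian linear model with $n$ observations, $p$ predictors and noise variance $\eta^2$, in the framework of Mougeot, Picard and Tribouley (2011). The design has coherence at most $\tau$, the coefficients have $\ell_1$ norm at most $M$, at most $S$ of them are significant, and the others are small but need not vanish. We find the minimax signal strength with its constant. When each insignificant coefficient is small enough, it equals
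\[
\eta\sqrt{2\log p/n}+\max\big\{\eta\sqrt{2\log S/n},\;2\tau M\big\}.
\]
The usual bounds add the two terms inside this maximum. The threshold is attained on every design by a one-pass procedure without optimization, which learns the bias of the marginal correlations from its own borderline decisions. Over a wide range of parameters, we construct designs on which every procedure fails below the threshold. If $S\tau\to0$, only the insignificant coefficients need to satisfy the $\ell_1$ bound.
\end{abstract}

\section{Introduction}

Consider the regression model $Y=X\beta+\varepsilon$, with $\varepsilon\sim N(0,\eta^2I_n)$ and $p$ predictors of empirical second moment one. We want to find the set $\cI$ of coefficients of size at least $\mu$. The other predictors may have small effects. Each effect is negligible, but their sum can imitate a significant variable or hide one. We ask how large $\mu$ must be when all we know about the design is a bound $\tau$ on its coherence.

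Mougeot, Picard and Tribouley (2011), hereafter MPT, study this problem for their procedure LOL (Learning Out of Leaders). It keeps the predictors most correlated with $Y$, at most as many as the inverse of the coherence, and thresholds their least squares coefficients. They assume $\|\beta\|_1\le M$ and a sparsity condition of order $S$. For thresholds $t_n\ge s_n\vee\tau\vee\sqrt{\log p/n}$, their Theorem 1 bounds the probability of error by $\exp(-cns_n^2)$ when
\begin{equation}\label{mpt}
\mu\gtrsim t_n\vee\tau s_n\sqrt n\vee s_n\sqrt{|\log\tau|},\qquad S\lesssim ns_n^2,\qquad\log p\lesssim n .
\end{equation}

Put $\lambda(x)=\eta\sqrt{2\log x/n}$. Related results fall into three groups.
The first deals with orthogonal or random designs. In the sequence model the threshold for exact selection is $\lambda(p)+\lambda(S)$ (Butucea, Ndaoud, Stepanova and Tsybakov (2018)). For random designs, see Genovese, Jin, Wasserman and Yao (2012), Ndaoud and Tsybakov (2020), and Chen, Li, Tian and Zhu (2026).

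The second group assumes small coherence and exact sparsity (Lounici (2008), Cai and Wang (2011)). The sharpest condition we know there is due to Amiraz, Krauthgamer and Nadler (2021), for orthogonal matching pursuit:
\begin{equation}\label{akn}
\mu\ge\frac{\lambda(p)+\lambda(S)}{1-(2S-1)\tau}.
\end{equation}

The third group allows small nonzero coefficients (Zhang (2009), van de Geer, B\"uhlmann and Zhou (2011)). If these are bounded by $\nu$ and $S\tau$ is small, Corollary 4.1 of Zhang (2009) gives selection by the thresholded Lasso when $\mu$ is a large multiple of $\lambda(p)+\nu+\tau M$.

Each marginal correlation has a bias of at most $\tau M$. For negligible $\nu$, a union bound therefore shows that a fixed threshold succeeds above
\begin{equation}\label{sum}
\lambda(p)+\lambda(S)+2\tau M.
\end{equation}
For $S$ coefficients of equal size, (\ref{akn}) is essentially this same sum. We show that the sum is not optimal. The minimax threshold is
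\begin{equation}\label{max}
\lambda(p)+\max\{\lambda(S),\,2\tau M\},
\end{equation}
and formula (\ref{mustar}) below gives its value for general $\nu$. In particular, correlation between predictors costs nothing at first order as long as $2\tau M\le\lambda(S)$, even though the bias may have the same order as $\mu$.

The reason is that the bias vector, although it has $p$ entries, can be learned from very few examples. Our procedure LOB (Learning Out of Borderline variables) visits each predictor once.

$\bullet$ It subtracts the current estimate of the bias from the correlation, and then selects or rejects the predictor by thresholding.

$\bullet$ If the decision was close, it takes that decision as correct and uses it to update the estimate of the bias.

Only about $\log^2p$ updates are needed when bias and noise are comparable. Since Gaussian tails decay quickly, a wrong decision is much less likely than a close and correct one. So with high probability no wrong decision occurs.

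Two known tools are used. The update and its potential function are those of multiplicative weights (Littlestone (1988), Kivinen and Warmuth (1997)). The dependence between the $p$ correlations is handled by the randomization and coupling of the sparse vector technique (Dwork, Naor, Reingold, Rothblum and Vadhan (2009)). Hardt and Rothblum (2010) combined these tools for private data analysis, and Dwork et al.\ (2015) used such stability to justify the reuse of data. To our knowledge, the threshold (\ref{max}), its attainment from self-assigned labels and the matching lower bound are new.

Section~\ref{s2} describes LOB and states the main theorem. Section~\ref{s3} gives the lower bounds and relaxes the size condition. Sections~\ref{p1} to~\ref{p3} contain the proofs.

\section{LOB and theoretical properties}\label{s2}

From now on we divide $Y$ by $\eta$ and the predictors by $\sqrt n$, and we measure coefficients in units of $\eta/\sqrt n$. The model becomes
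\[
Y=X\beta+\xi,\qquad \xi\sim N(0,I_n),
\]
where the columns $x_1,\dots,x_p$ of $X$ are unit vectors, $p\ge2$, and $\lambda(x)=\sqrt{2\log x}$. Let $A=X^tX-I_p$, with columns $A_\ell$, and let $\tau>0$ be a known bound on the coherence $\max_{\ell,j}|A_{\ell j}|$. The vector of correlations is
\[
Z=X^tY=\beta+A\beta+g,\qquad g=X^t\xi .
\]

\subsection{LOB Procedure}

\begin{center}
\begin{tabular}{|l|ll|}\hline
$\widehat\cI\leftarrow$ {\bf LOB}$(X,Z,t,s,d,M)$&{\bf Input:}&design $X$, correlations $Z$, thresholds $t,s$,\\
&&margin $d$, radius $M$\\
&{\bf Output:}&selected set $\widehat\cI$\\\hline
\end{tabular}
\end{center}

Independently of the data, draw independent exponential variables $U_0,\dots,U_p$ of rate $c=\log(2p)+d^2/2$. Put $d_\ell=d+1+U_\ell-U_0$. Start from $v=0\in\R^p$, and do the following for $\ell=1,\dots,p$.
\begin{enumerate}
\item Estimate the bias by $\widehat e_\ell=\langle A_\ell,\widehat\gamma(v)\rangle$, where $\widehat\gamma_j(v)=M\sinh v_j/\sum_k\cosh v_k$.
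\item Select $\ell$ if and only if
$W_\ell:=(|Z_\ell-\widehat e_\ell|-t)\wedge(|Z_\ell|-s)>0$.
\item If $|W_\ell|\le d_\ell$, make the update
\begin{equation}\label{update}
v\leftarrow v+\frac{\omega_\ell}{\tau^2M}\,A_\ell .
\end{equation}
Its direction is $\omega_\ell=-\sgn Z_\ell$ if $\ell$ was selected, and $\omega_\ell=\sgn Z_\ell$ otherwise.
\end{enumerate}
We use the convention $\sgn0=1$.

\subsection{Model assumptions and selection criteria}

Let $0\le\nu<\mu$ and $M>0$, and let $S$ be an integer with $1\le S\le K\wedge p$. The class $\Theta$ consists of the vectors $\beta$ with the following three properties.
\begin{itemize}
\item {\bf Significance.} With $\cI=\{\ell:|\beta_\ell|\ge\mu\}$,
\begin{equation}\label{sig}|\beta_\ell|\le\nu\quad\text{for }\ell\notin\cI.\end{equation}
\item {\bf Sparsity.}
\begin{equation}\label{spa}\#\cI\le S,\qquad\sum_{\ell\notin\cI}\beta_\ell^2\le K.\end{equation}
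\item {\bf Size.}
\begin{equation}\label{size}\|\beta\|_1\le M.\end{equation}
\end{itemize}
The setting of MPT corresponds to $K\asymp S\log p$ and, in the original units, $\nu=s_n/2$. They do not list the gap (\ref{sig}) as a hypothesis, but their bound on false positives counts only coefficients of size at most $s_n/2$. Some gap is necessary, since a coefficient equal to $\mu$ cannot be distinguished from one just below it.

We call a procedure $\widetilde\cI$ consistent if $\sup_{\beta\in\Theta}P(\widetilde\cI\ne\cI)\to0$. Define
\begin{equation}\label{mustar}
b=\tau M,\qquad\Lambda=\lambda(p)\vee\big(\nu+\lambda(K\wedge p)\big),\qquad
\boxed{\mu^*=\Lambda+\big(\lambda(S)\vee2b\big).}
\end{equation}
This is (\ref{max}) whenever $\nu\le\lambda(p)-\lambda(K\wedge p)$, and it is equivalent to (\ref{max}) whenever $\nu=o(\lambda(p))$.

\subsection{Performances}

Given $d\ge1$, put $T=2b^2\log(2p)$ and $H=cd(2T+3)$, and choose
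\begin{equation}\label{tuning}
t=\Lambda+2d+4,\qquad
s=\begin{cases}b+\nu+d+3&\text{if }\tau H\le1,\\ b+t&\text{if }\tau H>1.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let $X$ be any design of coherence at most $\tau$. Let $d\ge1$ and $\mu\ge\mu^*+4d+7$. With $Z=X^tY$ and the thresholds (\ref{tuning}), the output of LOB satisfies
\[
\sup_{\beta\in\Theta}P(\widehat\cI\ne\cI)\le(\mu^*+4d+7)^7\,e^{-d^2/2}.
\]
\end{theorem}

The theorem is nonasymptotic and requires no further relation between $n$, $p$, $S$ and $\tau$. We deduce it from the next proposition, in which the vector that produces the bias may differ from $\beta$.

\begin{proposition}\label{prop}
Let $d\ge1$ and $\mu\ge\mu^*+4d+7$. Let $\beta$ satisfy (\ref{sig}), (\ref{spa}) and $\#\cI\le1/\tau$, and let $\gamma$ be a fixed vector with $\|\gamma\|_1\le M$. Then LOB, applied to $Z=\beta+A\gamma+X^t\xi$ with the thresholds (\ref{tuning}), satisfies
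\[
P(\widehat\cI\ne\cI)\le3He^{-d^2/2}.
\]
\end{proposition}

Taking $d=4\sqrt{\log\mu^*}$ in Theorem~\ref{main} gives the following.

\begin{corollary}\label{cor}
If $p\to\infty$ and $\mu\ge\mu^*+16\sqrt{\log\mu^*}+7$, then LOB is consistent, uniformly over designs of coherence at most $\tau$.
\end{corollary}

To compare with MPT, return to the original units, with $M$ and $\eta$ fixed. Then $\mu^*=O(t_n)$, so $\mu\ge Ct_n$ implies $\mu\ge2\mu^*$ for a suitable $C$. The largest admissible $d$ gives an error of at most $\exp(-c'n\mu^2)$ for some $c'>0$. Thus all the other conditions in (\ref{mpt}) disappear, and $\mu$ replaces $s_n$ in the exponent.

There is also a gain under exact sparsity. For $S$ coefficients of size $\mu$, take $M=S\mu$, $\nu=0$ and $K=S$. If $2S\tau$ stays below a constant less than one, Corollary~\ref{cor} replaces (\ref{akn}) by
\[
\mu\ge(1+o(1))\max\Big\{\lambda(p)+\lambda(S),\ \frac{\lambda(p)}{1-2S\tau}\Big\}.
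\]

LOB is cheap to run. An update costs $O(np)$ operations. Any other step costs $O(n)$, because $\widehat e_\ell=x_\ell^t(X\widehat\gamma)-\widehat\gamma_\ell$. If $\tau H\le1$, the proof shows that there are at most $T$ updates, outside an event of probability at most $3He^{-d^2/2}$. If $\tau H>1$, the updates do not affect the output and can be skipped. For $b=O(\sqrt{\log p})$, the total cost is therefore $O(np\log^2p)$.

\section{Optimality and removal of the size condition}\label{s3}

In this section all parameters may depend on $n$, and $n\to\infty$.

\subsection{Lower bounds}

Fix $\delta\in(0,1)$. We assume
\begin{gather}
p\ge2n,\qquad\frac{120}\delta\sqrt{\frac{\log p}n}\le\tau\le\frac\delta{120\log p},\label{A}\\
\mu^*=o(M\wedge\sqrt K),\qquad K\wedge p\le p^{o(1)}M,\qquad\nu\ge4\tau^2M.\label{B}
\end{gather}
The first condition in (\ref{B}) leaves room for many coefficients of size $\mu^*$. The second excludes values of $S$ and $K$ that are far larger than the size condition allows. The third permits some very small nonzero coefficients.

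These assumptions cover the scaling emphasized by MPT, where $\tau=C\sqrt{\log p/n}$ and $M$ is constant in the original units. There it suffices that $C\ge120/\delta$, $p\ge2n$, $\log^3p=o(n)$, $S\to\infty$, $S\le\sqrt n$, $K\asymp S\log p$ and $1\le\nu=O(\sqrt{\log p})$.

\begin{theorem}\label{lower}
Under (\ref{A}) and (\ref{B}), there are $n\times p$ designs of coherence at most $\tau$ with the following properties.
\begin{enumerate}
\item[(i)] If $\nu<\mu\le(1-\delta)\mu^*$, then
$\inf_{\widetilde\cI}\sup_{\beta\in\Theta}P(\widetilde\cI\ne\cI)\to1$,
where the infimum is over all procedures, randomized or not.
\item[(ii)] Put $\bar\mu=\lambda(p\tau)+\lambda(S)+2b$. If $\nu<\mu\le(1-\delta)\bar\mu$, then there is $\beta\in\Theta$ such that, with probability tending to one, LOL misses a significant variable for every choice of its two thresholds.
\end{enumerate}
\end{theorem}

Hence $\mu^*$ is the sharp minimax threshold under (\ref{B}) when $p\ge2n$ and $\sqrt{\log p/n}\ll\tau\ll1/\log p$.

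Part (ii) shows that no improved analysis of LOL could reach $\mu^*$ in general. For example, take $p=n^2$, $\tau=n^{-1/3}$, $S=\lfloor n^{1/4}\rfloor$, $K=S\log p$, $\nu=1$ and $2b=\lambda(S)$. In units of $\sqrt{2\log n}$, LOL needs at least $\sqrt{5/3}+1\approx2.29$. LOB needs $\sqrt2+1/2\approx1.91$, which is the threshold of the sequence model.

\subsection{Significant coefficients of arbitrary size}

The size condition makes large coefficients harmful. A preliminary estimate removes this defect without changing the threshold.

\begin{theorem}\label{nosize}
Let $p\to\infty$ and $S\tau\to0$, and replace (\ref{size}) by $\sum_{\ell\notin\cI}|\beta_\ell|\le M$. If $\mu\ge(1+\delta)\mu^*$ for a fixed $\delta>0$, then the procedure of Section~\ref{p3} (iterated hard thresholding followed by LOB) is consistent, uniformly over designs of coherence at most $\tau$.
\end{theorem}

This class contains $\Theta$, so the lower bound of Theorem~\ref{lower} applies to it as well.

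\subsection{Conclusion and Comments}

The optimality of $\mu^*$ refers to the worst design of given coherence; a particular design may be easier. We do not claim that the second order term in Corollary~\ref{cor} is optimal, and the gain over (\ref{sum}) is an asymptotic one. The noise must be Gaussian in our proofs. The tuning uses $\eta$, $M$, $\nu$ and $K$, and Theorem~\ref{nosize} also uses $S$. We do not treat the data-driven tuning LOLA of MPT.

\section{Proof of Theorem \ref{main}}\label{p1}

If $\beta\in\Theta$, then $\#\cI\le M/\mu\le1/(2\tau)$. So Proposition~\ref{prop} applies with $\gamma=\beta$. Put $r=\mu^*+4d+7$. Since $r\ge\lambda(p)+2b+4d+7$, we have $c\le r^2/2$, $d\le r/4$ and $2T+3\le r^4/2$. Hence $3H\le r^7$, and the theorem follows.

It remains to prove Proposition~\ref{prop}. Write $e=A\gamma$, so that $Z=\beta+e+g$. Both $\gamma$ and $\widehat\gamma(v)$ have $\ell_1$ norm at most $M$, so
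\[
|e_\ell|\le b,\qquad|\widehat e_\ell|\le b .
\]
Note also that $H\ge d(2T+3)$. Put $\varsigma_\ell=\sgn\beta_\ell$, and define the events
\begin{gather*}
\Omega_0=\{|\beta_\ell+g_\ell|\le t-d-3\ \text{ for all }\ell\notin\cI\},\\
\Omega_1=\{|g_\ell|\le\lambda(S)+d\ \text{ for all }\ell\in\cI\},\qquad
\Omega_2=\{\max_{0\le\ell\le p}U_\ell\le1\}.
\end{gather*}
We have $P(|g_\ell|>x)\le e^{-x^2/2}$. So the maximum of at most $N$ variables $|g_\ell|$ exceeds $\lambda(N)+d$ with probability at most $e^{-d^2/2}$. Outside $\cI$, at most $p$ indices have $|\beta_\ell|\le1$, and at most $K\wedge p$ have $1<|\beta_\ell|\le\nu$. Since $t-d-3=\Lambda+d+1$, we obtain
\begin{equation}\label{events}
P(\Omega_0^c)\le2e^{-d^2/2},\qquad P(\Omega_1^c)\le e^{-d^2/2},\qquad P(\Omega_2^c)\le(p+1)e^{-c}\le e^{-d^2/2}.
\end{equation}

\paragraph{The case $\tau H>1$.}
Here $s=b+t$, so LOB selects exactly the indices with $|Z_\ell|>b+t$. On $\Omega_0$ there is no false positive. If $\ell\in\cI$ and $|g_\ell|\le d$, then $|Z_\ell|\ge\mu-b-d>b+t$. As $\#\cI\le1/\tau<H$, the probability of error is at most $(2+H)e^{-d^2/2}\le3He^{-d^2/2}$.

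\paragraph{The case $\tau H\le1$.}
We compare LOB with a \emph{supervised run}, which uses the same $Z$ and $U$ but knows $\cI$ and the signs $\varsigma_\ell$. It starts from $v=0$. At step $\ell$ it computes $\widehat e_\ell$ and $W_\ell$ from its own state, and defines a margin and a direction by
\[
(m_\ell,\omega_\ell)=
\begin{cases}
\big(-W_\ell,\ \sgn Z_\ell\big)&\text{if }\ell\notin\cI,\\[2pt]
\big(\varsigma_\ell Z_\ell-((t+\varsigma_\ell\widehat e_\ell)\vee s),\ -\varsigma_\ell\big)&\text{if }\ell\in\cI .
\end{cases}
\]
It makes the update (\ref{update}) if and only if $m_\ell\le d_\ell$. For a given state, $m_\ell$ is a $1$-Lipschitz function of $Z_\ell$.

Suppose that the two runs have the same state before step $\ell$ and that $m_\ell>0$. If $\ell\notin\cI$, then $W_\ell=-m_\ell<0$. If $\ell\in\cI$, then $\varsigma_\ell Z_\ell>s>b$, so $\sgn Z_\ell=\varsigma_\ell$ and $W_\ell=m_\ell>0$. In both cases LOB decides correctly and makes the same update as the supervised run, if any. By induction,
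\begin{equation}\label{couple}
\{\widehat\cI\ne\cI\}\subset\bigcup_{\ell=1}^p\{m_\ell\le0\}.
\end{equation}
The next two lemmas concern the supervised run.

\begin{lemma}\label{few}
On $\Omega=\Omega_0\cap\Omega_1\cap\Omega_2$ there are at most $T$ updates.
\end{lemma}

\begin{proof}
We first show that every update satisfies
\begin{equation}\label{useful}\omega_\ell(e_\ell-\widehat e_\ell)\ge1.\end{equation}
On $\Omega_2$, an update implies $m_\ell\le d+2$.

Let $\ell\notin\cI$. Then $|Z_\ell|\ge s-d-2\ge b+1$, so $Z_\ell-\widehat e_\ell$ has the sign of $Z_\ell$. Hence $\omega_\ell(Z_\ell-\widehat e_\ell)\ge t-d-2$. On $\Omega_0$ this gives (\ref{useful}).

Let $\ell\in\cI$. Since $\varsigma_\ell\widehat e_\ell\ge-b$,
\[
\varsigma_\ell(Z_\ell-\widehat e_\ell)\le\big(t\vee(s+b)\big)+d+2 .
\]
On the other hand, $\Lambda\ge\nu+\lambda(S)$ gives $\mu^*-\lambda(S)\ge\Lambda\vee(\nu+2b)$. So on $\Omega_1$,
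\[
\varsigma_\ell(\beta_\ell+g_\ell)\ge\mu-\lambda(S)-d\ge\big(\Lambda\vee(\nu+2b)\big)+3d+7\ge\big(t\vee(s+b)\big)+d+3 .
\]
Subtracting the two inequalities gives (\ref{useful}).

Now put $\Psi(v)=\log\sum_j2\cosh v_j$ and $\Gamma(v)=\Psi(v)-\langle v,\gamma\rangle/M$. Then $\Gamma(0)=\log(2p)$, and $\Gamma\ge0$ because $\Psi(v)\ge\|v\|_\infty$. The gradient of $\Psi$ is $\widehat\gamma(v)/M$. Its second derivative in a direction $z$ is the variance of a variable with values $\pm z_j$, and so is at most $\|z\|_\infty^2$. By Taylor's formula and (\ref{useful}), an update changes $\Gamma$ by at most
\[
\frac{\omega_\ell(\widehat e_\ell-e_\ell)}{b^2}+\frac1{2b^2}\le-\frac1{2b^2}.
\]
Therefore there are at most $2b^2\log(2p)=T$ updates.
\end{proof}

Let $Q_\ell$ be the number of updates before step $\ell$, and put
\[
E_\ell=\{m_\ell\le0,\ Q_\ell\le T\}\cap\Omega_2,\qquad F_\ell=\{m_\ell\le d_\ell,\ Q_\ell\le T\}.
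\]

\begin{lemma}\label{shift}
For every $\ell$, $P(E_\ell)\le\exp(1-d^2/2)\,P(F_\ell)$.
\end{lemma}

\begin{proof}
First, $m_\ell\le0$ implies $|g_\ell|\ge d$. Indeed, if $\ell\notin\cI$, then $|Z_\ell|\ge s$, so $|g_\ell|\ge s-b-\nu\ge d$. If $\ell\in\cI$, then $\varsigma_\ell Z_\ell\le(t+b)\vee s=t+b$, so $\varsigma_\ell g_\ell\le t+2b-\mu\le-d$.

A \emph{history} $h$ is the list of the steps $k<\ell$ at which an update was made, together with their directions. For a history with at most $T$ updates and $\zeta\in\{-1,1\}$, let $E_{\ell,h,\zeta}$ and $F_{\ell,h,\zeta}$ be the parts of $E_\ell$ and $F_\ell$ on which the history is $h$ and $\zeta g_\ell\ge0$. Up to null sets, these form finite partitions of $E_\ell$ and $F_\ell$.

Fix $(h,\zeta)$ and translate $(\xi,U)$ as follows:
\[
\xi'=\xi-d\zeta x_\ell,\qquad U_0'=U_0+\tau d,\qquad U_k'=U_k+2\tau d\ \text{ if $k$ occurs in $h$ or $k=\ell$}.
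\]
The other $U_k$ are unchanged. We claim that this translation maps $E_{\ell,h,\zeta}$ into $F_{\ell,h,\zeta}$.

Start from a point of $E_{\ell,h,\zeta}$, and suppose that the state before a step $k<\ell$ is unchanged. Since $|Z_k'-Z_k|\le\tau d$, we have $|m_k'-m_k|\le\tau d$.
\begin{itemize}
\item If $k$ does not occur in $h$, then $m_k'>d_k-\tau d=d_k'$, and there is still no update.
\item If $k$ occurs in $h$, then $m_k'\le d_k+\tau d=d_k'$, and there is still an update. Its direction is unchanged. This is clear for $k\in\cI$. For $k\notin\cI$, it follows from $|Z_k|\ge s-d-2\ge1$ and $\tau d\le\tau H/3\le1/3$.
\end{itemize}
By induction, the history is still $h$. At step $\ell$ we have $|Z_\ell'-Z_\ell|=d$, so $m_\ell'\le d\le d_\ell\le d_\ell'$. Finally $\zeta g_\ell'=|g_\ell|-d\ge0$. This proves the claim.

Let $f$ be the joint density of $(\xi,U)$. On $E_{\ell,h,\zeta}$,
\[
\frac{f(\xi,U)}{f(\xi',U')}\le\exp\Big(-d|g_\ell|+\frac{d^2}2+c\tau d(2T+3)\Big)\le\exp\Big(-\frac{d^2}2+\tau H\Big).
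\]
Translations preserve Lebesgue measure, so $P(E_{\ell,h,\zeta})\le\exp(1-d^2/2)P(F_{\ell,h,\zeta})$. Summing over $(h,\zeta)$ proves the lemma.
\end{proof}

We can now finish the proof of Proposition~\ref{prop}. The event $F_\ell$ says that step $\ell$ is one of the first $\lfloor T\rfloor+1$ updates. Hence $\sum_\ell P(F_\ell)\le T+1$. By (\ref{events}), (\ref{couple}) and the two lemmas,
\[
P(\widehat\cI\ne\cI)\le P(\Omega^c)+\sum_\ell P(E_\ell)\le\big(4+3(T+1)\big)e^{-d^2/2}\le3He^{-d^2/2}.\qquad\square
\]

\section{Proof of Theorem \ref{lower}}\label{p2}

Throughout, $n$ is large enough. Note that $\tau\to0$ and $\mu^*\ge\lambda(p)\to\infty$.

\subsection{The design}

The columns will share a common component, a device also used by Amiraz, Krauthgamer and Nadler (2021). In addition, each candidate variable can be partly cancelled by small coefficients on a group of auxiliary variables. Put
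\[
a=(1-\delta/4)\tau,\qquad q=\lceil(2a)^{-2}\rceil,\qquad\kappa=\sqrt{\frac{n-q}{q(n-1)}} .
\]
Then $1/(4\tau^2)\le q\le\tau^{-2}$, $q\to\infty$ and $q/n\to0$. Moreover $\kappa\le2a$ and $\kappa\sim2a$.

Let $u=n^{-1/2}(1,\dots,1)^t$. For a nonempty proper subset $B$ of $\{1,\dots,n\}$, define the unit vector
\[
w_B=\frac{\mathbf 1_B-(\#B/n)\mathbf 1}{\sqrt{\#B(1-\#B/n)}},
\]
which is orthogonal to $u$. Given sets $B_{n+1},\dots,B_p$ of size $q$, define the \emph{auxiliary} and the \emph{candidate} columns by
\[
x_i=\sqrt a\,u-\sqrt{1-a}\,w_{\{i\}}\quad(i\le n),\qquad x_j=\sqrt a\,u+\sqrt{1-a}\,w_{B_j}\quad(j>n).
\]
They are unit vectors, and direct summation gives
\begin{equation}\label{avg}
\frac1q\sum_{i\in B_j}x_i=\sqrt a\,u-\kappa\sqrt{1-a}\,w_{B_j},\qquad\frac1n\sum_{i\le n}x_i=\sqrt a\,u .
\end{equation}

\begin{lemma}\label{design}
The sets can be chosen so that $|\langle w_{B_j},w_{B_k}\rangle|\le\delta\tau/4$ for $j\ne k$. The coherence of $X$ then lies in $[\tau/2,\tau]$.
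\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. Then $\#(B_j\cap B_k)$ is hypergeometric with mean $q^2/n$. Its moment generating function is bounded by that of the binomial law with parameters $q$ and $q/n$ (Hoeffding (1963), Theorem 4). Bernstein's inequality therefore gives
\[
P\big(|\#(B_j\cap B_k)-q^2/n|>q\sqrt{2x/n}+x\big)\le2e^{-x}.
\]
Take $x=3\log p$. By a union bound, some choice of sets satisfies, for all $j\ne k$,
\[
|\langle w_{B_j},w_{B_k}\rangle|=\frac{|\#(B_j\cap B_k)-q^2/n|}{q(1-q/n)}\le2\Big(\sqrt{\frac{6\log p}n}+12\tau^2\log p\Big)\le\frac{\delta\tau}4 ,
\]
where the last step uses (\ref{A}). Thus two candidates have an inner product in $[\tau/2,\tau]$.

Two auxiliary columns have inner product $a-(1-a)/(n-1)=a+o(\tau)$. For $i\in B_j$ we have $\langle x_i,x_j\rangle=a-(1-a)\kappa\in[-a,a]$. For $i\le n$ outside $B_j$ we have $\langle x_i,x_j\rangle=a+(1-a)\kappa q/(n-q)=a+o(\tau)$.
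\end{proof}

\subsection{A testing lemma}

Let $g_1,\dots,g_N$ be jointly Gaussian standard variables with correlations in $[-\tau,\tau]$. Then, uniformly over such families with $1\le N\le p$,
\begin{equation}\label{gmax}\max_{j\le N}g_j=\lambda(N)+O_P(1).\end{equation}
The upper bound is a union bound. For the lower bound, the inequality of Slepian (1962) shows that the maximum is stochastically larger than $\sqrt\tau\,\zeta_0+\sqrt{1-\tau}\max_{1\le j\le N}\zeta_j$, where the $\zeta_j$ are independent standard Gaussian variables. It remains to use the classical independent case and $\tau\lambda(p)=O(1)$.

\begin{lemma}\label{test}
Let $1\le N_1\le N_0\le p$ with $N_0\to\infty$. Let $z_1,\dots,z_{N_0+N_1}$ be unit vectors whose pairwise inner products lie in $[-\tau,\tau]$. Let $J$ be a uniform subset of size $N_1$, and observe $y_0+\Delta\sum_{j\in J}z_j+\xi$, where $y_0$ is fixed. Suppose that
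\[
\Delta=0\qquad\text{or}\qquad0<\Delta\le\lambda(N_0)+\lambda(N_1)-\delta\mu^*/2 .
\]
Then the largest probability with which a procedure can recover $J$ tends to zero.
\end{lemma}

\begin{proof}
If $\Delta=0$, this probability is at most $1/N_0$. Otherwise, maximum likelihood is a Bayes rule, so it suffices to show that $J$ is unlikely to maximize the likelihood. Exchanging $i\in J$ with $j\notin J$ changes the log-likelihood by
\[
\Delta\big(\langle z_j,\xi\rangle-\langle z_i,\xi\rangle-\Delta(1-\langle z_i,z_j\rangle)\big).
\]
By (\ref{gmax}), the maximum of the bracket over $i$ and $j$ is at least
\[
\lambda(N_0)+\lambda(N_1)-(1+\tau)\Delta-O_P(1)\ge\delta\mu^*/2-O_P(1).
\]
This is positive with probability tending to one.
\end{proof}

\subsection{Proof of (i)}

Put $\bar N=\min\{K/\mu^{*2},\,M/\mu^*,\,p/8\}$ and $N=\lceil\bar N/\log\bar N\rceil$. By (\ref{B}),
\begin{equation}\label{room}
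N\to\infty,\qquad N\le p/8,\qquad N\mu^*=o(M),\qquad N\mu^{*2}=o(K),
\end{equation}
and $K\wedge p\le N\mu^{*2}p^{o(1)}$. Since $\lambda(xy)\le\lambda(x)+\lambda(y)$ for $x,y\ge1$, it follows that
\begin{equation}\label{logs}
\lambda(N)\ge\lambda(K\wedge p)-o(\mu^*),\qquad\lambda(S\wedge N)=\lambda(S)-o(\mu^*).
\end{equation}
Let $M_0=M-2(N+1)\mu^*$, so that $M_0\sim M$. Suppose a mass of at most $M$ is spread evenly over at least $q$ columns. Then each coefficient and the sum of their squares are bounded, respectively, by
\begin{equation}\label{spread}
M/q\le4\tau^2M\le\nu\qquad\text{and}\qquad M^2/q\le4b^2\le\mu^{*2}=o(K).
\end{equation}
Set $(\nu_0,N_0)=(0,\lceil p/4\rceil)$ if $\Lambda=\lambda(p)$, and $(\nu_0,N_0)=(\nu,N)$ otherwise. In both cases,
\begin{equation}\label{base}
\Lambda-\nu_0\le\lambda(N_0)+o(\mu^*).
\end{equation}

\emph{Case $\lambda(S)\ge2b$.} Put $N_1=S\wedge N$, and fix $N_0+N_1\le p-n$ candidates. Give the value $\mu$ to a subset $J$ of size $N_1$, and the value $\nu_0$ to the other $N_0$. All remaining coefficients are zero. By (\ref{room}), this vector belongs to $\Theta$, with $\cI=J$. The observation has the form in Lemma~\ref{test}, with $z_j=x_j$ and $\Delta=\mu-\nu_0$. By (\ref{logs}) and (\ref{base}),
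\[
0<\Delta\le\Lambda-\nu_0+\lambda(S)-\delta\mu^*\le\lambda(N_0)+\lambda(N_1)-\delta\mu^*/2 .
\]

\emph{Case $\lambda(S)<2b$.} Put $N_1=1$ and $R=M_0\wedge((\mu-\nu_0)/\kappa)$. Fix a set $\mathcal C$ of $N_0+1$ candidates. For $j\in\mathcal C$, let $\beta^{(j)}$ equal $\mu$ at $j$, $\nu_0$ on the rest of $\mathcal C$, $R/q$ on the auxiliary indices in $B_j$, and zero elsewhere. By (\ref{room}) and (\ref{spread}), $\beta^{(j)}\in\Theta$, with $\cI=\{j\}$. By (\ref{avg}),
\[
X\beta^{(j)}=\nu_0\sum_{k\in\mathcal C}x_k+\sqrt a\,(\mu-\nu_0+R)\,u+\Delta w_{B_j},\qquad\Delta=\sqrt{1-a}\,(\mu-\nu_0-\kappa R)\ge0.
\]
Only the last term depends on $j$, so we may take $z_j=w_{B_j}$ in Lemma~\ref{test}. If $\Delta\ne0$, then $R=M_0$, and
\[
\kappa R=2b(1-\delta/4+o(1))\ge2b-\delta\mu^*/4-o(\mu^*).
\]
Together with $\mu\le\Lambda+2b-\delta\mu^*$ and (\ref{base}), this gives $\Delta\le\lambda(N_0)-\delta\mu^*/2$.

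In both cases, Lemma~\ref{test} shows that the Bayes error for a prior on $\Theta$ tends to one. This proves (i).

\subsection{Proof of (ii)}

Put $b_0=aM_0$, $L=b_0+\lambda(p\tau)$ and $\mu_0=\lambda(S)+b_0+(1-\delta/2)L$. Since $b_0\sim(1-\delta/4)b$,
\[
\mu\le(1-\delta)\bar\mu\le\mu_0\le\bar\mu\le2\mu^* .
\]
By (\ref{A}), $p\tau\ge\sqrt p$, so $\lambda(p)$ and $\bar\mu$ are $O(L)$. As $\nu<\bar\mu$, we also have $\mu^*=O(L)$.

Let $\beta$ equal $-\mu_0$ on $S\wedge N$ candidates, $M_0/n$ on each auxiliary index, and zero elsewhere. By (\ref{room}) and (\ref{spread}), $\beta\in\Theta$. By (\ref{avg}) and $\tau N\mu_0=o(b)$, we have, uniformly over the candidates,
\[
Z_j=\beta_j+b_0+g_j+o(L).
\]
Let $i$ maximize $g_i$ over $\cI$. By (\ref{gmax}) and (\ref{logs}), $|Z_i|=(1-\delta/2)L+o_P(L)$.

At least $p/4$ candidates have coefficient zero. Among them, form $\lceil5/\tau\rceil$ disjoint groups of size $\lfloor p\tau/24\rfloor$. By (\ref{gmax}), each group contains an index with $Z_j>(1-\delta/4)L$ with probability tending to one, uniformly over the groups. By Markov's inequality, at least half of the groups do so with probability tending to one. Then more than $2/\tau$ correlations exceed $|Z_i|$. By Lemma~\ref{design}, LOL keeps at most $2/\tau$ leaders, so it discards $i$. \hfill$\square$

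\section{Proof of Theorem \ref{nosize}}\label{p3}

We split the observation by adding and subtracting Gaussian noise, a standard device (see Nemirovski (2000)). Put $\rho=\sqrt{S\tau}$, and assume $3\rho^2\le1/2$. Draw an independent $\xi'\sim N(0,I_n)$. The vectors $Y'=Y+\xi'/\rho$ and $Y''=Y-\rho\xi'$ are jointly Gaussian and uncorrelated, hence independent.

Write $Z'=X^tY'=\beta+A\beta+g'$. With probability at least $1-1/p$,
\begin{equation}\label{G}\|g'\|_\infty\le G:=2\sqrt{(1+\rho^{-2})\log p}.\end{equation}
We run iterated hard thresholding (Blumensath and Davies (2009)). Start from $\beta^0=0$, and obtain $\beta^{k+1}$ by keeping the $S$ entries of $z=Z'-A\beta^k$ that are largest in absolute value. Let $J$ be the set of their indices, and put $D_k=\|\beta-\beta^k\|_1$.

On the event (\ref{G}), $\|z-\beta\|_\infty\le\theta:=\tau D_k+G$. Therefore
\[
\|\beta_J\|_1\ge\|z_J\|_1-S\theta\ge\|z_\cI\|_1-S\theta\ge\|\beta_\cI\|_1-2S\theta .
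\]
It follows that $\|\beta_{J^c}\|_1\le M+2S\theta$, and so
\[
D_{k+1}\le M+3SG+3\rho^2D_k .
\]
Put $\bar D=(M+3SG)/(1-3\rho^2)$. The inequality $D_0\le M+S(\|Z'\|_\infty+\tau D_0+G)$ gives $D_0\le\bar D+2S\|Z'\|_\infty$. Hence $D_k\le\bar D+2^{1-k}S\|Z'\|_\infty$. Stop at the first $k\ge0$ with $2^k\ge\|Z'\|_\infty$. Then
\[
D_k\le M':=\bar D+2S,\qquad\tau M'=\frac{b+3\rho^2G}{1-3\rho^2}+2\rho^2=b+o(\mu^*).
\]

Finally, put $\alpha=\sqrt{1+\rho^2}$ and
\[
Z''=\frac{X^tY''-A\beta^k}\alpha=\frac\beta\alpha+A\,\frac{\beta-\beta^k}\alpha+X^t\xi'',
\]
where $\xi''\sim N(0,I_n)$ is independent of $Y'$. Apply LOB to $Z''$ with radius $M'$, margin $d=\delta\mu^*/8$, and the thresholds (\ref{tuning}) computed from $M'$.

Replacing $M$ by $M'$ changes $\mu^*$ by $o(\mu^*)$, and $\alpha\to1$. So for large $n$, the level $\mu/\alpha$ meets the requirement of Proposition~\ref{prop}. The vector $\beta/\alpha$ satisfies (\ref{sig}) and (\ref{spa}) at this level, with the same set $\cI$, and $\#\cI\le S\le1/\tau$. On the event (\ref{G}), we apply the proposition conditionally on $Y'$, with $\gamma=(\beta-\beta^k)/\alpha$. This gives
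\[
P(\widehat\cI\ne\cI)\le\frac1p+O(\mu^{*7})\exp\Big(-\frac{\delta^2\mu^{*2}}{128}\Big)\longrightarrow0.\qquad\square
\]

\section*{References}
{\small
\begin{description}
\item[\rm Amiraz, C., Krauthgamer, R. and Nadler, B.] (2021). Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. \textit{Information and Inference}, \textbf{10}. arXiv:1905.12347.
\item[\rm Blumensath, T. and Davies, M.] (2009). Iterative hard thresholding for compressed sensing. \textit{Applied and Computational Harmonic Analysis}, \textbf{27}.
\item[\rm Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A.] (2018). Variable selection with Hamming loss. \textit{The Annals of Statistics}, \textbf{46}.
\item[\rm Cai, T. and Wang, L.] (2011). Orthogonal matching pursuit for sparse signal recovery with noise. \textit{IEEE Transactions on Information Theory}, \textbf{57}.
\item[\rm Chen, Z., Li, J., Tian, K. and Zhu, Y.] (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
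\item[\rm Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A.] (2015). Preserving statistical validity in adaptive data analysis. \textit{STOC}.
\item[\rm Dwork, C., Naor, M., Reingold, O., Rothblum, G. and Vadhan, S.] (2009). On the complexity of differentially private data release. \textit{STOC}.
\item[\rm Genovese, C., Jin, J., Wasserman, L. and Yao, Z.] (2012). A comparison of the lasso and marginal regression. \textit{Journal of Machine Learning Research}, \textbf{13}.
\item[\rm Hardt, M. and Rothblum, G.] (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \textit{FOCS}.
\item[\rm Hoeffding, W.] (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, \textbf{58}.
\item[\rm Kivinen, J. and Warmuth, M.] (1997). Exponentiated gradient versus gradient descent for linear predictors. \textit{Information and Computation}, \textbf{132}.
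\item[\rm Littlestone, N.] (1988). Learning quickly when irrelevant attributes abound. \textit{Machine Learning}, \textbf{2}.
\item[\rm Lounici, K.] (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \textit{Electronic Journal of Statistics}, \textbf{2}.
\item[\rm Mougeot, M., Picard, D. and Tribouley, K.] (2011). A new selection method for high-dimensional instrumental setting: application to the Growth Rate convergence hypothesis. arXiv:1103.3967.
\item[\rm Ndaoud, M. and Tsybakov, A.] (2020). Optimal variable selection and adaptive noisy compressed sensing. \textit{IEEE Transactions on Information Theory}, \textbf{66}.
\item[\rm Nemirovski, A.] (2000). Topics in non-parametric statistics. \textit{Lecture Notes in Mathematics}, \textbf{1738}.
\item[\rm Slepian, D.] (1962). The one-sided barrier problem for Gaussian noise. \textit{Bell System Technical Journal}, \textbf{41}.
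\item[\rm van de Geer, S., B\"uhlmann, P. and Zhou, S.] (2011). The adaptive and the thresholded Lasso for potentially misspecified models. \textit{Electronic Journal of Statistics}, \textbf{5}.
\item[\rm Zhang, T.] (2009). Some sharp performance bounds for least squares regression with $L_1$ regularization. \textit{The Annals of Statistics}, \textbf{37}.
\end{description}}

\end{document}
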